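\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\dd}{/\!/}
\newcommand{\wc}{\mathord{\star}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\nt}[1]{\mathit{#1}}
\newcommand{\code}{\mathit{code}}
\newcommand{\other}{\mathit{other}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\tower}{\mathit{tower}}

\title{Inferring XML Twig Queries under a Schema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inference of twig queries on documents that are valid for a
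schema. Our main result is that it is undecidable whether a query given by a
tree automaton is equivalent, on valid documents, to a finite union of twig
queries. This holds for one fixed regular (Relax NG) schema, and also for
Boolean combinations of twig queries. In particular, it is undecidable whether
two regular tree languages can be separated by such queries.

We then delimit this result. Among the query classes obtained by choosing from
child edges, descendant edges, filters, wildcard, and union, the problem is
undecidable exactly when both kinds of edges, filters, and union are present.
For unions of twig queries it is decidable when the schema is a DTD. Learning
remains infeasible even there: under one fixed DTD, every learner that
identifies anchored twig queries from valid positive examples needs
characteristic samples of non-elementary size.
\end{abstract}

\section{Introduction}

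XML documents usually come with a schema, and a query has to behave correctly
only on the documents that the schema allows. This matters when the query is
inferred rather than written by hand. The examples supplied by the user are
valid documents, and the inferred query may rely on whatever the schema
guarantees.

Staworko and Wieczorek~\cite{SW12} showed that practical classes of twig
queries are learnable from positive examples when there is no schema. They
proposed adding union to the query language and taking schemas into account.
They also discussed an indirect approach: infer a tree automaton, which can be
done with the help of a schema~\cite{CGLN07,CGLN08}, and translate it to twig
queries. They expected the translation to cause a large blowup. In this paper we
show that, with union and a schema, one cannot even decide whether the
translation exists.

\begin{example}
Suppose that a \texttt{doc} consists of sections and of appendices made of
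sections, and that a section contains only figures and further sections. An
automaton may test whether some figure is reachable from the root through
sections only. On valid documents this is the twig query
$\mathtt{doc}/\mathtt{sec}\dd\mathtt{fig}$.

Now let the schema also allow a section to contain a \texttt{note}, which again
contains sections. Then no finite union of twig queries performs the test.
Indeed, take a long chain of sections that ends with a figure. A small twig query
that matches it still does so after a \texttt{note} is inserted at a suitable
place in the chain.
\end{example}

The translation problem is a form of the \emph{consistency problem}, which asks
for a query that accepts all positive and no negative examples. The positive
examples are the valid documents accepted by the automaton and the negative
examples are the other valid documents. Both sets are regular, and in automata
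theory consistency for regular sets is called \emph{separability}. On words it
is decidable for the counterparts of unions and of Boolean combinations of twig
queries, the levels $1/2$ and $1$ of the dot-depth hierarchy~\cite{PZ15}. On
trees it is decidable for piecewise testable languages~\cite{GS16} and for modal
logic~\cite{JK25}. It is also decidable whether an automaton defines a single
twig query~\cite{AHMN12}.

Our main contribution is that this pattern breaks for unions of twig queries
(Theorem~\ref{thm:main}). The problem is undecidable under one fixed regular
schema. The proof applies to every class between two bounds. The lower bound
consists of unions of twig queries with no wildcard and at most one descendant
edge each. The upper bound consists of all Boolean combinations of twig queries.
Two observations drive the proof. First, a twig query may map two of its branches
to the same branch of a document, and this lets an automaton compare neighboring
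rows of a grid. One such folding compares only every second pair of rows.
Second, a union of twig queries can be made to depend on whether a large piece of
a document admits two different foldings at once, and two foldings compare all
pairs.

We next show that each ingredient is needed. The problem is decidable for all
regular schemas if we give up child edges, descendant edges, filters, or union
(Theorem~\ref{thm:fragments}). It is decidable for arbitrary unions of twig
queries if the schema is a DTD (Theorem~\ref{thm:dtd}). We do not settle the case
of XML Schema, which lies between DTDs and regular schemas.

Finally, we return to learning from positive examples. Without a schema, an
anchored twig query is determined, as the most specific anchored query that
accepts them, by two examples of at most quadratic size~\cite{SW12}. We exhibit a
fixed DTD under which the examples needed by any learner of anchored twig queries
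are not bounded in size by any fixed tower of exponentials
(Theorem~\ref{thm:tower}). No assumption is made on the running time of the
learner.

Section~\ref{sec:basic} fixes the terminology. Section~\ref{sec:undec} proves
undecidability and Section~\ref{sec:dec} treats the decidable cases.
Section~\ref{sec:learn} is devoted to learning under a DTD. Earlier work is
discussed in Section~\ref{sec:related} and open problems in
Section~\ref{sec:concl}.

\section{Basic notions}\label{sec:basic}

\paragraph{Trees} Trees are finite, ordered, and unranked, and we write them as
terms. Labels come from an infinite set, of which every automaton and every
schema uses finitely many. The root has depth $0$. The \emph{truncation} $t|_d$
consists of the nodes of $t$ of depth at most $d$. A \emph{context} is a tree in
which one leaf other than the root is an unlabeled hole.

\paragraph{Queries} A \emph{twig query}, or \emph{twig}, is an unordered tree
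whose nodes carry labels or the wildcard $\wc$, and whose edges are \emph{child}
or \emph{descendant} edges. We use the XPath notation: $a[q_1][q_2]\dd q_3$ has a
root $a$, child edges to $q_1$ and $q_2$, and a descendant edge to $q_3$. A twig
is \emph{ground} if it has no wildcard and no descendant edge. Every tree can be
read as a ground twig. We call a twig \emph{anchored} if every wildcard is at an
inner node incident to child edges only. This is slightly more restrictive than
in~\cite{SW12}, which only strengthens our lower bound. All queries in this paper
are Boolean.

A \emph{fragment} is given by a subset of five features: child edges, descendant
edges, filters (i.e., branching), wildcard, and finite union.

\paragraph{Embeddings} An \emph{embedding} of a twig $q$ in a tree $t$ maps the
nodes of $q$ to nodes of $t$. It sends the root to the root, preserves labels
other than $\wc$, sends child edges to edges, and sends descendant edges to
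nonempty downward paths. It need not be injective. If an embedding exists then
$q$ \emph{matches} $t$, and $\LL(q)$ is the set of trees that $q$ matches. We
write $t\to t'$ if $t$, read as a ground twig, matches $t'$. We use two simple
facts.
\begin{itemize}
\item[(F1)] If $t\to t'$, then every twig that matches $t$ matches $t'$.
\item[(F2)] Over finitely many labels there are, up to equivalence, finitely many
twigs of a given height, and they can be listed. Indeed, a duplicate filter can
always be removed.
\end{itemize}

\paragraph{Schemas} A \emph{tree automaton} has finitely many states, some of
them accepting, and a regular language $\delta(p,a)$ of words of states for every
state $p$ and label $a$. A tree $a(t_1,\ldots,t_m)$ \emph{reaches} $p$ if its
subtrees reach states that form a word in $\delta(p,a)$. It is accepted if it
reaches an accepting state. The languages so defined are \emph{regular}. They are
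effectively the languages definable in monadic second-order logic (MSO), and they
include the languages of twigs over any finite set of labels.

A \emph{regular schema} is a regular tree language; this is the usual abstraction
of Relax NG. A \emph{DTD} specifies the allowed root labels and, for every label,
a regular language of allowed words of labels of children. The trees of a schema
are called \emph{valid}.

\begin{definition}
Let $\QQ$ be a class of queries. A \emph{regular sample} is a pair $(P,N)$ of
regular tree languages, given by automata. It is \emph{$\QQ$-consistent} if some
query in $\QQ$ accepts every tree of $P$ and no tree of $N$. A regular language
$Q$ is \emph{$\QQ$-definable under} a schema $\Sch$ if the sample
$(\Sch\cap Q,\ \Sch\setminus Q)$ is $\QQ$-consistent.
\end{definition}

\paragraph{Learning framework} We restrict the framework of~\cite{SW12} to valid
documents and drop its time bound. Fix a schema $\Sch$. A \emph{learner} is any
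function from finite sets of valid trees to queries. A finite set
$C\subseteq\LL(q)\cap\Sch$ is a \emph{characteristic sample} of $q$ if, for every
finite $S$ with $C\subseteq S\subseteq\LL(q)\cap\Sch$, the learner returns on $S$
a query that agrees with $q$ on $\Sch$. The learner is \emph{complete} for a
class if every query of the class that matches some valid tree has a
characteristic sample.

\section{Consistency of unions of twig queries}\label{sec:undec}

A \emph{tiling system} $\TT$ consists of tiles $0,\ldots,\tau-1$, with
$\tau\ge1$, and two binary relations $H$ and $V$ on tiles. A \emph{tiling} of a
subset of $\mathbb{Z}^2$ is a map $\theta$ from that subset to the tiles such that
\[
(\theta(i,j),\theta(i,j+1))\in H
\quad\text{and}\quad
(\theta(i,j),\theta(i+1,j))\in V
\]
whenever both values are defined. It is undecidable whether a given system tiles
$\mathbb{Z}^2$~\cite{Be66}. By K\H{o}nig's lemma, it does so if and only if it
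tiles every finite square.

\subsection{The schema and the query}

The schema $\Sch_0$ does not depend on $\TT$. It is generated from $\nt{Doc}$ by
the following regular tree grammar, in which $\pi\in\{0,1\}$ and
$\bar\pi=1-\pi$.
\begin{align*}
\nt{Doc}&\to r(\nt{Fold}_0)\ \mid\ r(\nt{Fold}_0,\nt{Comb}_0)\\
\nt{Comb}_\pi&\to n(p_\pi,\ n(\nt{Row}_\pi),\ \nt{Comb}_{\bar\pi})\ \mid\ e\\
\nt{Row}_\pi&\to n(a_\pi(\nt{Num}),\ \nt{Row}_\pi)\ \mid\ e\\
\nt{Fold}_0&\to n(p_0,\ n(p_1,\nt{Pair}_0,\nt{Fold}_0))\ \mid\ x(\nt{Fold}_1)\\
\nt{Fold}_1&\to n(p_1,\ n(p_0,\nt{Pair}_1,\nt{Fold}_1))\ \mid\ e\\
\nt{Pair}_\pi&\to n(b_\pi,\ a_\pi(\nt{Num}),\ a_{\bar\pi}(\nt{Num}),\ \nt{Pair}_\pi)
   \ \mid\ x(\nt{Row}_\pi,\nt{Row}_{\bar\pi})\\
\nt{Num}&\to y\ \mid\ z(\nt{Num})
\end{align*}
A valid document has the form $r(f)$ or $r(f,c)$, and we call $c$ a \emph{comb}.
Let $\code_\pi(k)$ be the path $a_\pi/z/\cdots/z/y$ with $k$ occurrences of $z$.
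A node with such a subtree as a child \emph{holds} the number $k$ on \emph{track}
$\pi$. A \emph{spine node} is a node with a child $p_0$ or $p_1$.

The spine nodes of a comb form a path $\sigma_0,\sigma_1,\ldots$ that ends in a
leaf $e$. The node $\sigma_i$ has a child $u_i$, its \emph{stub}, below which
hangs \emph{row} $i$. The $n$-nodes of the row are \emph{cells}. The cell of row
$i$ at depth $j$ in the comb is denoted $(i,j)$, and $j\ge i+2$ is its
\emph{column}. It holds a number on track $i\bmod 2$.

In $f$, the $n$-nodes created by the rule for $\nt{Fold}_\pi$ are the spine nodes
of \emph{fold} $\pi$. They alternate between \emph{narrow} nodes, which have a
child $p_\pi$, and \emph{wide} nodes, which have a child $p_{\bar\pi}$. The
$n$-nodes created by the rule for $\nt{Pair}_\pi$ are the \emph{double cells} of
fold $\pi$. We read two properties off the grammar.
\begin{itemize}
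\item[(G1)] A narrow node has exactly one $n$-child, and it is wide. The
$n$-children of a wide node are at most one narrow node and at most one double
cell. A double cell has at most one $n$-child, and it is a double cell. A spine
node has no child $a_0$ or $a_1$.
\item[(G2)] Take a downward path that starts at a spine node of fold $\pi$ and
avoids the label $x$. Its $n$-nodes are spine nodes and double cells of fold
$\pi$. If $\pi=0$, the path also avoids $e$.
\end{itemize}
Figure~\ref{fig:fold} shows the purpose of the construction. Fold $0$ lays rows
$0$ and $1$ on one branch, rows $2$ and $3$ on another, and so on. Fold $1$ does
the same with rows $1$ and $2$, rows $3$ and $4$, and so on.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[yscale=0.85,xscale=1.3]\small
\node (s0) at (0,0) {$\sigma_i$};
\node (s1) at (1,-1) {$\sigma_{i+1}$} edge (s0);
\node (s2) at (2,-2) {$\sigma_{i+2}$} edge (s1);
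\node (u0) at (-1,-1) {$u_i$} edge (s0);
\node (c1) at (-1,-2) {$(i,i+2)$} edge (u0);
\node (c2) at (-1,-3) {$(i,i+3)$} edge (c1);
\node (u1) at (0.7,-2) {$u_{i+1}$} edge (s1);
\node (c3) at (0.7,-3) {$(i+1,i+3)$} edge (u1);
\draw[->] (2.6,-1) -- (3.6,-1);
\node (k1) at (5.6,0) {$\sigma_i$};
\node (k2) at (5.6,-1) {$u_i,\ \sigma_{i+1}$} edge (k1);
\node (k3) at (6.8,-2) {$\sigma_{i+2}$} edge (k2);
\node (d1) at (4.7,-2) {$(i,i+2),\ u_{i+1}$} edge (k2);
\node (d2) at (4.7,-3) {$(i,i+3),\ (i+1,i+3)$} edge (d1);
\end{tikzpicture}
\caption{Two rows of a comb and their image in fold $i\bmod 2$.}
\label{fig:fold}
\end{figure}

Let $E_\TT$ be the union of the following \emph{error twigs}, for
$\pi\in\{0,1\}$ and tiles $k,k'$:
\begin{align*}
&r\dd z/z/\cdots/z &&\text{with $\tau$ occurrences of $z$},\\
&r\dd n[\code_\pi(k)]/n[\code_\pi(k')] &&\text{for }(k,k')\notin H,\\
&r\dd n[b_\pi][\code_\pi(k)][\code_{\bar\pi}(k')] &&\text{for }(k,k')\notin V.
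\end{align*}
The query $Q_\TT$ accepts a tree if an error twig matches it, or if it has a path
from the root that spells a word of $r\,n^*e$. An automaton for $Q_\TT$ can be
computed from $\TT$. Every document $r(f,c)$ has such a path, along the spine of
$c$, and no document $r(f)$ has one. Hence the valid documents rejected by
$Q_\TT$, which we call \emph{negative}, are exactly the documents $r(f)$ matched
by no error twig.

\subsection{Systems that tile the plane}

\begin{lemma}\label{lem:tile}
Suppose that $\TT$ tiles $\mathbb{Z}^2$. For every $k$ there is a valid document
$r(f,c)$ such that $r(f)$ is negative, and the two documents are matched by the
same twigs with at most $k$ nodes.
\end{lemma}

\begin{proof}
Let $\theta$ be a tiling and $m=k+1$. The comb $c$ has spine nodes
$\sigma_0,\ldots,\sigma_{2m}$. Its row $i$ has the cells $(i,j)$ for
$i+2\le j\le 4m$, and $(i,j)$ holds $\theta(i,j)$.

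For $0\le l<2m$ we define a \emph{block} $B_l$ of fold $l\bmod 2$, which
\emph{serves} rows $l$ and $l+1$. It consists of a narrow node, a wide node, a
path of double cells for the columns $j=l+2,\ldots,4m$, and a node $x$ with full
copies of rows $l$ and $l+1$ below it. The double cell of column $j$ holds
$\theta(l,j)$ and $\theta(l+1,j)$ on the tracks of these two rows. In $f$, fold
$0$ consists of $B_0,B_2,\ldots,B_{2m-2}$ and fold $1$ consists of
$B_1,B_3,\ldots,B_{2m-1}$. Since $\theta$ is a tiling, $r(f)$ is negative.

As $r(f)\to r(f,c)$, one direction follows from (F1). For the other, let
$\lambda$ embed a twig with at most $k$ nodes in $r(f,c)$. Since $2m-1>k$, we can
choose $h\in\{0,\ldots,2m-1\}$ and $g\in\{2m+2,\ldots,4m\}$ such that the image of
$\lambda$ contains neither $\sigma_h$ nor any cell of $c$ in column $g$.

We define a map $\mu$ from $r(f,c)$ to $r(f)$. It is the identity outside $c$.
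The nodes $\sigma_i$ and $u_i$ and row $i$ are sent to a block that serves row
$i$: to the one in fold $0$ if $i\le h$, and to the one in fold $1$ if $i>h$. If
this block is $B_l$, then
\begin{itemize}
\item for $i=l$, the node $\sigma_i$ goes to the narrow node and $u_i$ to the wide
node;
\item for $i=l+1$, the node $\sigma_i$ goes to the wide node and $u_i$ to the
first double cell;
\item a cell $(i,j)$ with $j\le g$ goes to the double cell of column $j$;
\item the rest of the row, including its leaf $e$, goes to its copy below $x$.
\end{itemize}
The leaves $p_\pi$ and the numbers follow their parents. The leaf $e$ that ends
the spine of $c$ goes to the leaf $e$ that ends fold $1$.

The map $\mu$ preserves labels. It sends every edge to an edge, except the edge
from $\sigma_h$ to $\sigma_{h+1}$ and the edges that lead from column $g$ further
along a row. These are sent to nonempty downward paths, and their upper ends are
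not in the image of $\lambda$. Thus $\mu\circ\lambda$ is an embedding in $r(f)$.
\end{proof}

\subsection{Systems that do not tile the plane}

\begin{lemma}\label{lem:notile}
Suppose that $\TT$ does not tile $\mathbb{Z}^2$. Then $Q_\TT$ agrees on $\Sch_0$
with a finite union of twigs of the forms $r/W$ and $r\dd W$, with $W$ ground.
\end{lemma}

Choose $s\ge2$ such that the $s\times s$ square has no tiling, and let
$d=2s+\tau+1$. For a spine node $\sigma_i$ of a comb, the \emph{window} $W_i$ is
the subtree at $\sigma_i$ truncated at depth $d$. A window \emph{fits} fold $\pi$
if it matches the subtree at a spine node of fold $\pi$ in some negative
document. The lemma rests on the following claim.

\begin{claim}\label{cl:both}
No window fits both folds.
\end{claim}

\begin{proof}
Suppose that $W_i$ fits both, with embeddings $\lambda_0$ and $\lambda_1$. A
window is ground and has no label $x$, so (G2) applies to the images of all its
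paths. In particular $W_i$ contains no $e$. Neither the spine nor a row ends
inside it, so it contains the $s\times s$ square of cells
\[
(h,j)\qquad\text{with}\qquad i\le h<i+s,\qquad i+s<j\le i+2s .
\]
These cells have depth at most $2s$ in $W_i$. If one of them held a number
$k\ge\tau$, the window would contain $\tau$ consecutive nodes $z$, and an error
twig would match a negative document. So every cell of the square holds a tile,
whose code lies entirely in $W_i$. The error twigs of the second kind show that
consecutive tiles in a row are related by $H$.

Take two rows $h$ and $h+1$ of the square, let $\pi=h\bmod 2$, and follow
$\lambda_\pi$ using (G1). The node $\sigma_h$ has a child $p_\pi$, so it goes to a
narrow node. Hence $u_h$ and $\sigma_{h+1}$ go to the same wide node $v$. The cell
$(h,h+2)$ has a child $a_\pi$, so it goes to the double cell that is a child of
$v$. The stub $u_{h+1}$ also goes to an $n$-child of $v$. This cannot be the
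narrow one, because the cell $(h+1,h+3)$ would then go to a wide node, which has
no child $a_{\bar\pi}$. So $(h,h+2)$ and $u_{h+1}$ go to the same double cell.

Double cells have at most one $n$-child. Therefore, in every column $j$ of the
square, $(h,j)$ and $(h+1,j)$ go to the same double cell, and it has a child
$b_\pi$. The error twigs of the third kind show that their tiles are related by
$V$. We have tiled the square, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:notile}]
Consider the twigs $r/W$ and $r\dd W$, where $W$ is a subtree of a comb truncated
at depth $d$ or $d+1$. There are finitely many. Let $U$ be the union of those
that match no negative document. We show that $U$ matches every valid document
$r(f,c)$. Then $U\cup E_\TT$ is the required query.

If $c=e$, then $r/e$ belongs to $U$. Otherwise, let $\sigma_0,\ldots,\sigma_M$ be
the spine of $c$. If $W_0$ does not fit fold $0$, then $r/W_0$ belongs to $U$.

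Suppose that $W_0$ fits fold $0$. The window $W_M$ contains $e$, so it does not
fit fold $0$. Hence there is an $i$ such that $W_i$ fits fold $0$ and $W_{i+1}$
does not. Let $W$ be the subtree at $\sigma_i$ truncated at depth $d+1$. It
contains both $W_i$ and $W_{i+1}$. An embedding of $r\dd W$ in a negative document
would send $\sigma_i$ and $\sigma_{i+1}$ to spine nodes of one fold. This cannot
be fold $0$, by the choice of $i$. It cannot be fold $1$, by Claim~\ref{cl:both}
applied to $W_i$. So $r\dd W$ belongs to $U$, and it matches $r(f,c)$.
\end{proof}

If $\TT$ tiles the plane, Lemma~\ref{lem:tile} shows that no Boolean combination
of twigs agrees with $Q_\TT$ on $\Sch_0$: take for $k$ the size of its largest
twig. Together with Lemma~\ref{lem:notile} this gives the main result.

\begin{theorem}\label{thm:main}
Let $\QQ$ be a class of queries that contains all finite unions of twigs $r/W$
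and $r\dd W$ with $W$ ground, and in which every query is equivalent to a Boolean
combination of twigs. Then $Q_\TT$ is $\QQ$-definable under $\Sch_0$ if and only
if $\TT$ does not tile the plane. Consequently, $\QQ$-definability under the
fixed regular schema $\Sch_0$ is undecidable, and so is $\QQ$-consistency of
regular samples.
\end{theorem}

Any single candidate union can be checked with automata. A computable bound on
its size would therefore decide the problem.

\begin{corollary}
Among the automata that agree on $\Sch_0$ with a finite union of twigs, the size
of the smallest such union is bounded by no computable function of the size of
the automaton.
\end{corollary}

\section{Decidable query classes}\label{sec:dec}

We use a theorem of Colcombet and L\"oding~\cite{CL10}. \emph{Cost MSO} extends
MSO with atoms $|X|\le K$ that occur only positively, where $K$ is a single
numerical parameter. The theorem is stated for ranked trees and carries over to
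unranked trees by the first-child, next-sibling encoding.

\begin{theorem}[\cite{CL10}]\label{thm:cost}
Given a cost MSO sentence $\varphi(K)$, it is decidable whether there is a $k$
such that every finite tree satisfies $\varphi(k)$.
\end{theorem}

We only need statements of the form ``there is a $k$ such that every tree of $P$
has a set $X$ of at most $k$ nodes that satisfies $\psi(X)$'', with $P$ regular
and $\psi$ in MSO.

We also need two kinds of upward closure. Write $t\Rightarrow t'$ if the twig
obtained from $t$ by making every edge a descendant edge matches $t'$. Let
$P^{\to}$ be the set of trees $t'$ such that $t\to t'$ for some $t\in P$, and
define $P^{\Rightarrow}$ in the same way. Throughout this section trees use the
finitely many labels of the input.

\begin{lemma}\label{lem:up}
If $P$ is regular, then $P^{\to}$ and $P^{\Rightarrow}$ are effectively regular.
\end{lemma}

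\begin{proof}
Fix an automaton for $P$. For a node $u$ of $t'$, let $R(u)$ be the set of states
reached by the trees $t$ that are related by $\to$ to the subtree at $u$. If $u$
has label $a$, then $p\in R(u)$ exactly when $\delta(p,a)$ contains a word all of
whose letters lie in $\bigcup_v R(v)$, where $v$ ranges over the children of $u$.
So an automaton can compute $R$ bottom-up. For $\Rightarrow$, let $v$ range over
the proper descendants of $u$.
\end{proof}

\subsection{Fragments}

\begin{lemma}\label{lem:frag}
Consistency of regular samples is decidable for every fragment that lacks union,
filters, descendant edges, or child edges.
\end{lemma}

\begin{proof}
Let $(P,N)$ be the sample. If $P$ is empty, a single node with a fresh label is a
consistent query, so assume that it is not.

\emph{No union.} Take any $t\in P$. A consistent twig has at most the height of
$t$ and uses only labels of $t$. By (F2) there are finitely many candidates in
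the fragment, and each can be tested with automata.

\emph{Union, but no filters.} Let $X$ be a set of nodes on one branch of $t$,
including the root. Let $t[X]$ be the path query whose nodes are those of $X$,
with their labels. Consecutive nodes are joined by a child edge if they are
parent and child in $t$ and the fragment has child edges, and by a descendant
edge otherwise. If the fragment has no descendant edges, we allow only the sets
$X$ that need none. When a path query $q$ of the fragment embeds in $t$ with image
$X$, we have $t\in\LL(t[X])\subseteq\LL(q)$. So the sample is consistent exactly
when, for some $k$, every $t\in P$ has such a set $X$ of size at most $k$ for
which $t[X]$ matches no tree of $N$.

This property of $X$ is expressible in MSO. Indeed, $t[X]$ matches a tree of $N$
exactly when its nodes can be assigned states of an automaton for $N$ so that the
root state is accepting, the label and state of the last node are realized by a
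tree, and every edge is realized by a context. The context must have the label of
the upper node at its root and lead from the lower state to the upper state. For
a child edge its hole must have depth $1$. The realizable combinations form
finite computable tables. Theorem~\ref{thm:cost} applies. This case also covers
the fragments with union and no edges at all.

\emph{Union, filters, and child edges only.} A twig of height at most $k$ that
matches $t$ also matches $t|_k$. By (F1) and (F2), the sample is consistent
exactly when for some $k$ there are no $t\in P$ and $t'\in N$ with $t|_k\to t'$.
Let $R_k(t')$ be the set of states of the automaton for $P$ reached by trees $t$
with $t|_k\to t'$. As in Lemma~\ref{lem:up}, $R_{k+1}(t')$ is determined by the
root label of $t'$ and the union of the sets $R_k$ of its children. Let $Z_k$ be
the set of pairs $(p,R_k(t'))$ such that $t'$ reaches $p$ in the automaton for
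$N$. Then $Z_0$ is computable, and $Z_{k+1}$ is a computable function of $Z_k$.
There are finitely many possible values, so we can list all the sets $Z_k$. We
check whether one of them has no pair $(p,R)$ in which $p$ is accepting and $R$
contains an accepting state.

\emph{Union, filters, and descendant edges only.} Such queries are preserved by
$\Rightarrow$, so consistency implies $P^{\Rightarrow}\cap N=\emptyset$.
Conversely, homeomorphic embedding is a well-quasi-order on trees over finitely
many labels~\cite{Kr60}. Applying this to trees with marked roots shows that
$\Rightarrow$ is one too. Hence $P^{\Rightarrow}=B^{\Rightarrow}$ for a finite
$B\subseteq P$, and $B^{\Rightarrow}$ is defined by a query of the fragment. So it
suffices to test $P^{\Rightarrow}\cap N=\emptyset$, using Lemma~\ref{lem:up}.
\end{proof}

The two remaining fragments fall under Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fragments}
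For a fragment $\QQ$, consistency of regular samples and definability under
regular schemas are undecidable if $\QQ$ has child edges, descendant edges,
filters, and union. Both problems are decidable for every other fragment.
\end{theorem}

\subsection{Unions of twig queries under a DTD}

The schema $\Sch_0$ forces two branches to be folded in one part of a document
and keeps them apart in another. A DTD cannot do this, and we use that to undo
every folding.

Fix a DTD and a regular set $P$ of valid trees, and let $N$ be the set of the
other valid trees. By (F1), $P$ can be definable by a union of twigs only if
$P^{\to}\cap N=\emptyset$. This is decidable by Lemma~\ref{lem:up}, and we assume
that it holds.

A set $X$ of nodes of $t\in P$ is \emph{closed} if it contains the root and is
closed under least common ancestors. A \emph{port} is a node outside $X$ whose
parent is in $X$. Below a port $u$ there is either no node of $X$ or a unique
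topmost one, which we denote by $\hat u$. The \emph{skeleton} $\sk(t,X)$ is the
twig formed by $X$ and the ports, with their labels. It has a child edge from
every node of $X$ to each of its children, and a descendant edge from $u$ to
$\hat u$ whenever $\hat u$ exists.

A \emph{refilling} of $(t,X)$ is a tree obtained by changing $t$ below the ports.
If $\hat u$ does not exist, the subtree at $u$ is replaced by any tree with the
same root label. Otherwise, the context between $u$ and $\hat u$ is replaced by
any context with the same root label. The set $X$ is \emph{safe} if no refilling
belongs to $N$.

\begin{lemma}\label{lem:safe}
A closed set $X$ is safe if and only if $\sk(t,X)$ matches no tree of $N$.
\end{lemma}

\begin{proof}
The skeleton matches every refilling, which gives one direction. For the other,
let $\lambda$ embed it in $t'\in N$. Refill every port $u$ with a copy of the
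subtree of $t'$ at $\lambda(u)$ or, if $\hat u$ exists, with a copy of the context
of $t'$ between $\lambda(u)$ and $\lambda(\hat u)$. Call the result $t''$.

Every node of $t''$ has the same label, and the same word of labels of children,
as a node of $t$ or of $t'$. As the schema is a DTD, $t''$ is valid. Moreover
$t''\to t'$: use $\lambda$ on $X$ and send each copied node to its original. Since
$t'\notin P^{\to}$, we have $t''\in N$. So $X$ is not safe.
\end{proof}

\begin{lemma}\label{lem:bounded}
The set $P$ is definable under the DTD by a finite union of twigs if and only if,
for some $k$, every $t\in P$ has a closed safe set of at most $k$ nodes.
\end{lemma}

\begin{proof}
Suppose that a union defines $P$. Every $t\in P$ is matched by one of its twigs
$q$. Let $X$ be the closure of the image of an embedding under least common
ancestors. Then $|X|\le2|q|$ and $\LL(\sk(t,X))\subseteq\LL(q)$, so $X$ is safe by
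Lemma~\ref{lem:safe}.

Conversely, the skeletons of closed safe sets of size at most $k$ have height at
most $2k$. By (F2) their union is equivalent to a finite one. It matches every
tree of $P$ and, by Lemma~\ref{lem:safe}, no tree of $N$.
\end{proof}

Safety is expressible in MSO. The set $X$ is unsafe exactly when the nodes of $X$
and the ports can be assigned states of an automaton for $N$ as follows. The root
state is accepting. The transitions are respected at the nodes of $X$. For every
port $u$, the label and state of $u$ are realized by a tree or, if $\hat u$
exists, by a context whose hole has the state of $\hat u$. The last condition is
read from finite computable tables. Theorem~\ref{thm:cost} therefore decides the
condition of Lemma~\ref{lem:bounded}.

\begin{theorem}\label{thm:dtd}
Given a DTD and a tree automaton, it is decidable whether the automaton agrees on
valid documents with a finite union of twig queries.
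\end{theorem}

\section{Impact of a DTD on learning}\label{sec:learn}

Under any schema, twig queries have a complete learner. By (F2), only finitely
many inequivalent twigs match a given example, and the learner can return the
conjunction of those that match the whole sample. A characteristic sample of $q$
consists of one example together with one counterexample for each of these twigs
that $q$ does not imply on valid documents. We show that the size of such samples
cannot be kept elementary.

Let $D_0$ be the following DTD with root $r$. The labels without a rule are
leaves.
\begin{align*}
r&\to c & c&\to a^+\,c? & a&\to e\ \mid\ (0_1|1_1)(0_2|1_2)\cdots(0_5|1_5)\\
&& e&\to a\ s\ (e|\#) & s&\to a\ (s|\#)
\end{align*}
An \emph{object} is a tree with root $a$ that obeys these rules. We construct a
few shallow twigs that together match all objects except a single huge one. Let
$\tower(0)=1$ and $\tower(i+1)=2^{\tower(i)}$.

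\subsection{Nested lists}

For $1\le j\le5$, let $o_j$ be the object with the leaf $0_j$ and the leaves
$1_h$ for $h\ne j$. Let $U_0=a(1_1,\ldots,1_5)$. For objects $x_1,\ldots,x_m$ we
define the list
\[
\langle x_1,\ldots,x_m\rangle_i=a(E_1),\qquad
E_h=e\bigl(U_i,\ s(x_h,s(U_i,\#)),\ E_{h+1}\bigr),\qquad E_{m+1}=\#,
\]
and we put $U_{i+1}=\langle U_i,U_i\rangle_i$. The \emph{entry} of an $e$-node is
the object at the $a$-child of its $s$-child. Thus the entry of $E_h$ is $x_h$.

Let $\alpha_0,\beta_0,\gamma_0,\omega_0$ be $o_1,o_2,o_3,o_4$, and let
\begin{align*}
\alpha_{i+1}&=\langle\alpha_i,\omega_i\rangle_i,&
\beta_{i+1}&=\langle\alpha_i,\beta_i,\omega_i\rangle_i,\\
\gamma_{i+1}&=\langle\alpha_i,\gamma_i,\omega_i\rangle_i,&
\omega_{i+1}&=\langle\alpha_i,\beta_i,\gamma_i,\omega_i\rangle_i.
\end{align*}
These objects and $U_i$ have height $O(i+1)$.

The \emph{proper} objects of level $0$ are $o_1,\ldots,o_5$, and all five are
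\emph{values}. A proper object of level $i+1$ is a list
$\langle x_1,\ldots,x_m\rangle_i$ of proper objects of level $i$ with
$x_1=\alpha_i$ and $x_m=\omega_i$. It is a value if its entries are pairwise
distinct values. By induction, $\alpha_i,\beta_i,\gamma_i,\omega_i$ are four
distinct values. The number $M_i$ of values of level $i$ satisfies $M_0=5$ and
$M_{i+1}\ge2^{M_i-2}$. Hence $M_i\ge\tower(i)+4$.

\begin{lemma}\label{lem:other}
For every value $w$ of level $i$ there is an anchored twig $\other(w)$ with root
$a$ that matches $U_i$, and that matches a proper object $x$ of level $i$ if and
only if $x\ne w$.
\end{lemma}

\begin{proof}
Let $\other(o_j)=a/1_j$. For a value $w=\langle v_1,\ldots,v_m\rangle_i$ let
\[
\other(w)=a\dd e[e][\varphi_1]\cdots[\varphi_{m-1}],\qquad
\varphi_j=\wc[\other(v_j)][s/\other(v_{j+1})].
\]
These twigs are anchored, and at level $i$ they have a path with $i+1$ labels
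$a$. The statement is clear at level $0$.

Let $x=\langle x_1,\ldots,x_l\rangle_i$ be proper or equal to $U_{i+1}$. Below an
$e$-node inside some $x_h$, or inside a copy of $U_i$, every path has at most $i$
labels $a$. So the descendant edge at the root of $\other(w)$ must end at the root
of some $E_h$. The filter $[e]$ requires $h<l$.

The wildcard of $\varphi_j$ needs a child labeled $a$, so it goes to the $s$-child
or to the $e$-child of $E_h$. At the $s$-child, $\other(v_j)$ is tested on $x_h$
and $\other(v_{j+1})$ on $U_i$. At the $e$-child, $\other(v_j)$ is tested on $U_i$
and $\other(v_{j+1})$ on $x_{h+1}$. By induction the tests on $U_i$ succeed. So
the filter $[\varphi_j]$ holds at $E_h$ exactly when $\other(v_j)$ matches $x_h$
or $\other(v_{j+1})$ matches $x_{h+1}$.

It follows that $\other(w)$ matches $U_{i+1}$. It fails on a proper $x$ exactly
when every pair $(x_h,x_{h+1})$ is one of the pairs $(v_j,v_{j+1})$. Since the
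$v_j$ are distinct, $x_1=v_1$, and $x_l=v_m$, this means that $x=w$.
\end{proof}

\begin{lemma}\label{lem:improper}
For every $n\ge1$ there is a set of $2^{2^{O(n)}}$ anchored twigs with root $a$
such that an object is proper of level $n$ if and only if none of them matches
it. Each of them matches some object of size $2^{O(n)}$.
\end{lemma}

\begin{proof}
An object \emph{starts at level} $0$ if it is one of the $o_j$. It starts at
level $i+1$ if its root has an $e$-child whose $a$-child is the root of $U_i$ and
whose entry is $\alpha_i$. Every proper object of level $i$ starts at level $i$.
By induction, $U_i$ does not. An $e$-node is \emph{$i$-active} if its $a$-child is
the root of $U_i$ and its entry starts at level $i$. Consider two conditions on an
object.
\begin{itemize}
\item[(C1)] It starts at level $n$.
\item[(C2)] For $i<n$, the subtree at every $i$-active node has the form
$e(U_i,s(x,s(U_i,\#)),y)$, where either the root of $y$ is $i$-active, or $y=\#$
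and $x=\omega_i$.
\end{itemize}
A proper object of level $n$ satisfies both, because the $e$-nodes inside the
copies of the objects $U_j$ are not active. Conversely, induction on $i\le n$
shows that an object that starts at level $i$ and satisfies (C2) is proper of
level $i$. Indeed, for $i\ge1$ its first $e$-node is $(i-1)$-active. By (C2) the
object is then a list from $\alpha_{i-1}$ to $\omega_{i-1}$, all of whose entries
start at level $i-1$.

Condition (C1), and condition (C2) at a single node, depend only on the subtree
truncated at some depth $d=O(n)$. Each of the labels $a,e,s$ has allowed words of
children with pairwise distinct labels, and the labels of one such word are never
included in those of another. So for two trees that obey the rules and have one of
these root labels, $t|_d\to t'$ holds exactly when $t|_d=t'|_d$.

We take the twigs $t|_d$ for the objects $t$ that violate (C1). We add the twigs
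$a\dd t|_d$ for the trees $t$ with root $e$ that obey the rules and violate (C2)
at the root. Branching is bounded, so there are $2^{2^{O(n)}}$ such twigs. Each
truncation can be completed to an object by attaching trees of constant size,
and a root $a$ where needed.
\end{proof}

\subsection{Characteristic samples}

Fix $n\ge1$ and a value $w$ of level $n$ that lists all values of level $n-1$. It
has at least $\tower(n-1)$ nodes. Let $g_1,\ldots,g_m$ be the twigs of
Lemma~\ref{lem:improper} together with $\other(w)$. Then $w$ is the only object
matched by none of them. Every $g_j$ matches an object $y_j$ of size $2^{O(n)}$;
for $\other(w)$ we take $U_n$.

We turn this union into one twig by the shifting construction of Miklau and
Suciu~\cite{MS04}. Let $q_n$ be the path $r/c/\cdots/c$ with $2m-1$ nodes $c$, in
which every node $c$ except the middle one has the filters $[y_1]\cdots[y_m]$. It
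is a ground twig of size $2^{2^{O(n)}}$. Let
\[
g=r\dd c[g_1]/c[g_2]/\cdots/c[g_m].
\]

\begin{lemma}\label{lem:gap}
Some valid document is matched by $q_n$ and not by $g$, and every such document
contains $w$.
\end{lemma}

\begin{proof}
Read $q_n$ as a tree and attach $w$ to the middle node $c$. The result is valid.
Any $m$ consecutive nodes $c$ include the middle one, where no filter $[g_j]$
holds. So $g$ does not match.

Now let $q_n$ match a valid document that does not contain $w$. By the DTD, the
image of the middle node has an object as a child, and some $g_j$ matches it. Send
the $j$-th node $c$ of $g$ there. The other nodes $c$ of $g$ then fall on images
of other nodes $c$ of $q_n$, where all filters $[g_h]$ hold by (F1). So $g$
matches.
\end{proof}

Let $q_n'$ be the anchored twig obtained by identifying the roots of $q_n$ and
$g$. It matches some valid documents, and by Lemma~\ref{lem:gap} it matches
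strictly fewer than $q_n$. Let $C$ and $C'$ be characteristic samples of $q_n$ and
$q_n'$ for some learner. If $g$ matched every tree of $C$, then on $C\cup C'$ the
learner would have to agree with both queries, which is impossible. This is
Angluin's tell-tale argument~\cite{An80}. So some tree of $C$ contains $w$.

\begin{theorem}\label{thm:tower}
There are a fixed DTD $D_0$ and ground twig queries $q_n$ of size $2^{2^{O(n)}}$
with the following property. For every learner from positive examples that is
complete for anchored twig queries under $D_0$, every characteristic sample of
$q_n$ contains a document with at least $\tower(n-1)$ nodes. In particular, the
size of characteristic samples is bounded by no elementary function of the size
of the query.
\end{theorem}

\section{Related work}\label{sec:related}

The learning framework and the anchored queries are due to Staworko and
Wieczorek~\cite{SW12}. They later showed that, without a schema, characterizing a
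twig query by positive and negative examples may take exponentially many
examples, while polynomial sets suffice for anchored queries~\cite{SW15}.
Automata that select nodes have been learned with and without
schemas~\cite{CGLN07,CGLN08}. Antonopoulos, Hovland, Martens, and
Neven~\cite{AHMN12} proved that it is EXPTIME-complete whether such an automaton
is equivalent to a single twig query. This is the closest earlier work on the
translation problem.

Definability among all trees is decidable for piecewise testable
languages~\cite{BSS12}, for locally testable languages~\cite{PS11}, and for the
temporal logic with child and descendant modalities~\cite{BW06}. Separability is
more general, and less is known about it on trees. Goubault-Larrecq and
Schmitz~\cite{GS16} decide it for piecewise testable languages, and the last case
of Lemma~\ref{lem:frag} is an easy instance of the approach by well-quasi-orders.
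Boja\'nczyk~\cite{Bo17} proved that separability of regular tree languages by
deterministic tree-walking automata is undecidable. Those automata define
properties beyond first-order logic, whereas unions of twig queries lie in its
existential positive fragment with the child and descendant relations. We know of
no earlier undecidability result for separating regular tree languages by a
fragment of first-order logic.

Several of our tools have precedents. The cut in Lemma~\ref{lem:tile} is the tree
form of the standard argument for level $1/2$ of the dot-depth hierarchy. Jung and
Ko{\l}odziejski~\cite{JK25} show that bounded branching raises the complexity of
modal separability, which nevertheless stays decidable. Tilings have been encoded
through homomorphisms in the study of query inseparability of
ontologies~\cite{BLRWZ19}. Reducing a definability question to cost automata, as
in Section~\ref{sec:dec}, follows a method used for the boundedness of
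fixpoints~\cite{BOW14}.

Section~\ref{sec:learn} borrows nested lists from Stockmeyer~\cite{St74} and the
elimination of union from Miklau and Suciu~\cite{MS04}. Describing malformed
documents by queries is standard in lower bounds for containment under
DTDs~\cite{NS06}. Those bounds depend on the sizes of both queries. For learning,
the competing query may be arbitrarily wide, and Lemma~\ref{lem:other} exploits
this width at a height that grows only linearly with the level.

\section{Conclusions and future work}\label{sec:concl}

Under a regular schema, no algorithm can tell whether an automaton translates to
a union, or to a Boolean combination, of twig queries. For unions, the problem
becomes decidable when one of the four essential features is removed, and when the
schema is a DTD. Even one fixed DTD, however, forces characteristic samples of
non-elementary size for learning anchored twig queries from positive examples.

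Three questions remain open. The first concerns XML Schema, in which siblings
with the same label must have the same type. The schema $\Sch_0$ violates this
rule, while the proof of Lemma~\ref{lem:safe} needs the content of a node to be
constrained by its label alone. The second is whether definability by Boolean
combinations of twig queries is decidable under a DTD, or with no schema at all.
The third is the exact complexity of the decidable cases, which our proofs do not
determine.

\end{document}
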